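# Hedging over Long Horizons: An Approximation Scheme for Facility Location with Markov Forecasts in Doubling Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-stage stochastic uncapacitated facility location. Demands and opening costs are arbitrary functions of the state of an explicitly given Markov chain, which the planner observes but cannot influence. Facilities stay open once built. For metrics of fixed doubling dimension, such as the Euclidean plane, we give a deterministic algorithm that finds a policy within a factor $1+\epsilon$ of the optimal adaptive policy. For fixed $\epsilon$, its running time is polynomial in the number of locations, states and stages, although the number of scenarios may be exponential.

We also show that in the plane, computing the optimal cost is PSPACE-hard, even to inverse-polynomial relative accuracy. On tree metrics of unbounded dimension, where the deterministic problem is solvable exactly, two stages already rule out an approximation scheme unless P = NP.

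## 1. Introduction

A planner who builds facilities over many years must decide, in every period, what to build now and what to postpone until more is known. Ravi and Sinha [24] asked how much harder such uncertainty makes a combinatorial problem. For two stages and an explicit list of scenarios, they found that the approximation ratio typically keeps its order of magnitude. For facility location they obtained a ratio of 8.

Two difficulties separate this answer from the planning problem that motivates it. The first is time. Even a forecast with two possible market conditions per period has exponentially many scenarios, so the scenarios cannot be listed. Dynamic programming avoids the list, but it needs a state for every set of open facilities.

The second is accuracy. Facilities are built on a map, where the deterministic problem can be solved to within any fixed percentage. If uncertainty does not make approximation harder, the same accuracy should be attainable for the stochastic problem.

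This paper overcomes both difficulties for uncapacitated facility location, when the metric has fixed doubling dimension and the forecast is an explicit Markov chain. The reason is a structural fact: every policy can be imitated, at almost no loss, by a hierarchy of local planners. Each planner remembers a constant number of bits. It receives one message, when it starts work, and afterwards observes only the forecast. The best policy of this form can be computed exactly.

## 2. Background

### 2.1. Multi-stage model

We are given a metric space $(V,d)$ with $n\ge2$ points. The *forecast* consists of a finite set $S$ of states, an initial state $s_0$, and transition probabilities $P(s,s')$. With the remaining probability $1-\sum_{s'}P(s,s')$, the process ends after $s$. Except in Theorem 2, the transition graph is acyclic; a state includes its date.

In state $s$, opening a facility at $i\in V$ costs $f_i^s\in[0,\infty]$. No relation is assumed between prices at different points or in different states.

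Each point $j$ also has a *service cost* $\varphi_j^s(t)$, paid when its nearest open facility is at distance $t$. The function $\varphi_j^s:[0,\infty]\to[0,\infty]$ is nondecreasing, vanishes at $0$, and is finite for finite $t$. The standard case is that of *linear* costs $\varphi_j^s(t)=w_j^st$, where $w_j^s\ge0$ is the demand. We use the conventions $d(j,\emptyset)=\infty$ and $0\cdot\infty=0$.

In each stage the planner observes the state, opens any additional facilities, and pays the service costs. Facilities never close. A *policy* makes these decisions as a function of the history so far. We call the problem of minimizing the expected total cost *Markov facility location* (MFL).

### 2.2. Mathematical formulation

Let $J^*(X,s)$ be the optimal expected remaining cost when state $s$ is entered with the set $X$ open. Then

$$J^*(X,s)=\min_{Z\subseteq V\setminus X}\Big\{\sum_{i\in Z}f_i^s+\sum_{j\in V}\varphi_j^s\big(d(j,X\cup Z)\big)+\sum_{s'}P(s,s')J^*(X\cup Z,s')\Big\}.$$

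Our benchmark is $OPT=J^*(\emptyset,s_0)$. This recursion has $2^n|S|$ states.

### 2.3. Finite scenarios and other special cases

The two-stage problem of [24] is the case of linear costs in which $s_0$ has no demand and leads directly to one terminal state per scenario. An explicit scenario tree of any depth is also a forecast.

Since paths in a forecast may merge, it can be exponentially smaller than its scenario tree. For example, suppose one client arrives in each of $T$ stages, drawn from a known distribution that depends on the date and on the previous client. This needs $O(nT)$ states and may have $n^T$ scenarios. In this example, $OPT$ is the cost of the best online algorithm.

### 2.4. Approximation schemes and doubling metrics

A polynomial-time approximation scheme (PTAS) achieves ratio $1+\epsilon$ in polynomial time for each fixed $\epsilon>0$. For running times, we assume that the data are rational and that the service costs can be evaluated in polynomial time. Euclidean distances may first be rounded up to a fine grid.

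A metric has *doubling dimension* at most $D$ if every ball can be covered by $2^D$ balls of half the radius. Subsets of $\mathbb R^k$, under any norm, have doubling dimension $O(k)$. Applying the definition repeatedly gives the *packing bound*: if $R\ge r$, a ball of radius $R$ contains at most $(4R/r)^D$ points whose pairwise distances exceed $r$.

### 2.5. Literature review

Work on stochastic facility location has concentrated on general metrics, where even the deterministic problem has no PTAS unless P = NP [16]. The two-stage ratio of [24] has been lowered several times; Byrka and Srinivasan [4], for instance, obtain 2.2975. Multi-stage approximation algorithms were given by Gupta, Pál, Ravi and Sinha [17] and by Swamy and Shmoys [25]. The latter obtain ratio $O(k)$ for $k$-stage facility location, in time polynomial for fixed $k$. Online algorithms [22, 12, 15] are usually compared with the optimum in hindsight, which no policy can approach in general.

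For deterministic facility location, approximation schemes are known in the plane [2], in doubling metrics [13, 7], and in planar graphs [8]. The closest to our work is the near-linear-time scheme of Cohen-Addad, Feldmann and Saulpic [7]. We know of no earlier scheme for the stochastic problem with an unbounded number of scenarios, even for two stages in the plane.

Approximation schemes for stochastic dynamic programs exist when the controlled state is very simple [18, 14], and for certain laminar selection problems [1]. Coester and Tudose [6] compute near-optimal policies for task systems with Markov requests, in time polynomial in the number of configurations, which here is $2^n$. Cetin, Chen and Goldberg [5] treat packing problems under general correlations. Papadimitriou, Pollner, Saberi and Wajc [23] prove that the optimal online policy for matching is PSPACE-hard to approximate within some constant.

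We borrow several ideas:

- Random ball partitions are standard [3, 26].
- Shifting, in space and over scales, comes from geometric approximation schemes [20, 10].
- The analysis in [7] exploits the fact that a facility is rarely cut off from its surroundings at a scale much larger than its own. We use a related estimate.
- Additive value functions are familiar from recursive decision processes [11].
- Our reduction follows the outline of [23], with variables first and a random clause last.

The new ingredients are the decentralized problem of Section 3.3 and the proof that it can imitate every adaptive policy.

### 2.6. Our results

Our main result, Theorem 1, gives a deterministic PTAS for MFL with linear costs in metrics of fixed doubling dimension. Its running time is a function of $\epsilon$ and $D$ times a fixed polynomial in the input size. The function is doubly exponential, so the result concerns complexity and is not yet a practical method.

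The same guarantee holds for fixed powers of the distance and with penalties for unserved clients. For arbitrary service costs, it holds after distances are relaxed by a factor $1+\epsilon$. Section 3.6 treats infinite horizons when service costs are finite, and sampled data, with an additive error, when service costs are bounded. Section 4 proves the lower bounds.

| Metric | Deterministic problem | Forecast | Stochastic approximation | Hardness |
|---|---|---|---|---|
| Fixed doubling dimension | PTAS [13, 7] | Markov | PTAS | See next row |
| Euclidean plane | PTAS [2] | Markov | PTAS | PSPACE-hard within $1+c/n^2$ |
| Trees | Exact [21] | Two stages | | NP-hard within $1+c$ |
| Trees | Exact [21] | Markov | | PSPACE-hard within $1+c$ |

**Fig. 1.** Summary of results for linear service costs. The last two columns are proved here, and $c>0$ is an absolute constant.

## 3. Facility location in doubling metrics

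### 3.1. Non-triviality of the problem

A geometric approximation scheme usually cuts space into regions and guesses how the solution looks at each boundary. Under uncertainty, one guess is needed for every scenario. The number of combinations is exponential already for two stages. With a Markov forecast, the object to be guessed is an entire random process.

We therefore let regions act without coordination, and accept that several of them may pay for the same facility. The danger is that a facility is useful at many distance scales, and we cannot afford to pay for it at each one.

Suppose a facility is opened at distance $r$ from the nearest earlier one. At scales much larger than $r$, it is almost indistinguishable from that earlier facility and can usually be ignored. At scales much smaller than $r$, it is the first facility in its neighborhood. The planners there have not yet started work, and can be given it free as their initial condition. Only scales near $r$ remain. We arrange that these usually belong to a single planner.

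### 3.2. Districts

Scale the metric so that its smallest positive distance is 1, and let $\Phi$ be its diameter. Let $D\ge2$ be an integer bound on the doubling dimension, and let $0<\epsilon\le1$. Set

$$\kappa=32^D,\qquad M=\lceil18\kappa^2/\epsilon\rceil,\qquad g=\lceil15/\epsilon\rceil,\qquad K=\kappa\,(3M^{g+2})^D.$$

Thus $K=(2^D/\epsilon)^{O(D/\epsilon)}$.

Fix an order on $V$. For each $\Delta>0$, fix a maximal set of *centers* with pairwise distances greater than $\Delta/4$. For $\theta\in[\frac14,\frac12]$, assign each point to the first center within distance $\theta\Delta$ of it. Such a center exists by maximality. Let $Q(\Delta,\theta)$ be the resulting partition. Its parts have diameter at most $\Delta$.

**Lemma 1.** *A ball of radius $R\ge\Delta$ meets at most $\kappa(R/\Delta)^D$ parts of $Q(\Delta,\theta)$. If $\theta$ is uniform in $[\frac14,\frac12]$, a set of diameter $r$ meets more than one part with probability at most $\kappa r/\Delta$.*

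*Proof.* The centers of the parts meeting the ball lie in a ball of radius $2R$. The packing bound gives the first claim.

For the second, we may assume $r\le\Delta/2$. Consider the first center within $\theta\Delta$ of some point of the set. If the set is split, then $\theta\Delta$ lies between the smallest and largest distances from this center to the set. For any one center, this has probability at most $4r/\Delta$. Only centers within $\Delta$ of a fixed point of the set are relevant, and there are at most $16^D$ of them. Finally, $4\cdot16^D\le\kappa$. ∎

**The hierarchy.** A hierarchy is specified by three numbers: $u\in\{0,\dots,g-1\}$ and $\theta,\theta'\in[\frac14,\frac12]$. Let $L\ge1$ be the least integer with $M^{Lg}\ge\Phi$, and put

$$h_b=M^{bg+u}\qquad(-1\le b\le L).$$

We define four kinds of sets.

1. *Districts.* The districts of level 0 are the parts of $Q(Mh_0,\theta)$. For $0<b<L$, the districts of level $b$ are obtained by merging those districts of level $b-1$ whose first points lie in the same part of $Q(Mh_b,\theta)$. The only district of level $L$ is $V$, called the *root*. Districts of different levels are regarded as distinct. The *children* of a district are the districts one level lower that it contains.
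2. *Blocks.* For $-1\le b<L$, the blocks of level $b$ are the parts of $Q(h_b/M,\theta')$. Blocks of level $-1$ are single points, since $h_{-1}<1$.
3. *Territories.* If $A$ is a district of level $b<L$, its territory $N(A)$ is the union of the level-$b$ blocks at distance at most $h_b$ from $A$. The territory of the root is $V$.
4. *Cells.* The cells of a level-$b$ district $A$ are the nonempty intersections of $N(A)$ with blocks of level $b-1$.

A district is responsible for its own clients and may build anywhere in its territory. It remembers only which of its cells it knows to contain a facility. Territories may overlap.

**Lemma 2.** *Let $A$ be a district of level $b$.*

*(i) $A$ has diameter at most $2Mh_b$.*

*(ii) $N(A)$ contains every point within $h_b$ of $A$, and only points within $2h_b$ of $A$. Its diameter is at most $3Mh_b$.*

*(iii) $A$ has at most $K$ cells.*

*(iv) If $A'$ is a child of $A$, then $N(A')$ is a union of cells of $A$.*

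*Proof.* For the root, (i) and (ii) follow from $\Phi\le h_L$. For other districts, (i) follows by induction from $Mh_b+4Mh_{b-1}\le2Mh_b$. Statement (ii) holds because level-$b$ blocks have diameter at most $h_b$, and $2Mh_b+4h_b\le3Mh_b$.

For (iii), apply Lemma 1 with $R=3Mh_b$ and $\Delta=h_{b-1}/M$. For (iv), statement (ii) and $2h_{b-1}\le h_b$ give $N(A')\subseteq N(A)$. Moreover, $N(A')$ is by definition a union of blocks of level $b-1$. ∎

### 3.3. The decentralized problem

Fix a hierarchy. We define a second control problem, driven by the same forecast.

Each district $A$ keeps a *record* $Y_A$, which is a set of its cells. These cells are called *marked*. All records are initially empty. The root is always *active*, and any other district is active when its record is nonempty. The collection of all records is the *configuration*.

**Orders.** In each stage, the controller places a sequence of orders. An *order* $(A,i)$ is allowed when $A$ is active and $i$ lies in an unmarked cell of $A$. It costs $f_i^s$, even if the point $i$ has been ordered before. Its effect is the following procedure.

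> **Mark$(A,i)$.** Mark the cell of $A$ that contains $i$. Then call Mark$(A',i)$ for every inactive child $A'$ of $A$ with $i\in N(A')$.

An order thus changes only the record of the district placing it and the records of previously inactive districts. Nothing is passed upward, sideways, or to a child that is already active.

**Lemma 3.** *Initially and after every order, each marked cell contains an ordered point. Moreover, a child $A'$ of $A$ is active if and only if some marked cell of $A$ lies in $N(A')$.*

*Proof.* The first claim is immediate. By Lemma 2(iv), the cell marked by Mark$(A,i)$ lies in $N(A')$ exactly when $i\in N(A')$. In that case $A'$ is active when the call ends. Conversely, an inactive district cannot place orders, so it becomes active only through such a call at its parent. ∎

In particular, all descendants of an inactive district are inactive.

**Service charges.** We divide the cost of serving a client among the levels. Set

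$$\tau_0=0,\qquad \tau_b=h_{b-1}\ \ (1\le b\le L),\qquad \tau_{L+1}=\infty.$$

The cells of a level-$b$ district have diameter at most $\tau_b/M$. This includes $b=0$, where cells are single points.

Write $[t]_b=\min\{\max\{t,\tau_b\},\tau_{b+1}\}$. For every service cost $\varphi$ and every $t\in[0,\infty]$, telescoping gives

$$\varphi(t)=\sum_{b=0}^L\big(\varphi([t]_b)-\varphi(\tau_b)\big).\tag{1}$$

Let $\rho_b(j)$ be the distance from $j$ to the union of the marked cells of the level-$b$ district containing $j$. After the orders of a stage in state $s$, the controller pays for each $j$ the *charge*

$$\sum_{b=0}^L\big(\varphi_j^s([\rho_b(j)]_b)-\varphi_j^s(\tau_b)\big).\tag{2}$$

The decentralized problem is to minimize the expected total of order costs and charges.

We say that a configuration *represents* a set $X\subseteq V$ if, in every district, the marked cells are exactly those that meet $X$.

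**Lemma 4.** *(i) If $X$ is the set of points ordered so far, the charge for $j$ is at least $\varphi_j^s\big(d(j,X)/(1+\epsilon)\big)$.*

*(ii) If the configuration represents a set $X$, the charge for $j$ is at most $\varphi_j^s(d(j,X))$.*

*Proof.* In both parts put $t=d(j,X)$. We compare (2) with (1) term by term.

(i) If $X$ is empty, no cell is marked and the charge is $\varphi_j^s(\infty)$. Otherwise let $t'=(1-1/M)t$, which is at least $t/(1+\epsilon)$. It suffices to show $[\rho_b(j)]_b\ge[t']_b$ for every $b$. This is clear if $t'\le\tau_b$. If $t'>\tau_b$, each marked cell of the level-$b$ district has diameter at most $\tau_b/M\le t/M$ and contains a point of $X$. Hence $\rho_b(j)\ge t-t/M=t'$.

(ii) We show $[\rho_b(j)]_b\le[t]_b$. This is clear if $t\ge\tau_{b+1}$. Otherwise a point of $X$ nearest to $j$ lies in the territory of the level-$b$ district containing $j$, by Lemma 2(ii) or because that district is the root. Its cell is marked, so $\rho_b(j)\le t$. ∎

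### 3.4. Imitating an arbitrary policy

Suppose the configuration represents $X$, and a policy for MFL now opens $i\notin X$. Call a district a *payer* if, at this moment, it is active and $i$ lies in one of its unmarked cells.

**Lemma 5.** *If every payer orders $i$, the resulting configuration represents $X\cup\{i\}$.*

*Proof.* No order changes the record of another active district, so the orders can be placed in any sequence. They mark only cells containing $i$. We must check that every district $A$ with $i\in N(A)$ ends with the cell of $i$ marked. This is clear if $A$ was active.

Otherwise let $B$ be the lowest active ancestor of $A$, and let $B'$ be the child of $B$ on the path to $A$. By Lemma 2(iv), all territories on this path contain $i$, and the cell of $B$ containing $i$ lies in $N(B')$. Since $B'$ is inactive, Lemma 3 shows that this cell is unmarked. So $B$ is a payer. Only its order can activate the districts below it on the path, and that order passes $i$ all the way to $A$. ∎

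The next lemma is the central estimate. Its bound depends neither on the number of levels nor on how $X$ was built.

**Lemma 6.** *Fix $X\subseteq V$ and $i\notin X$. If $u,\theta,\theta'$ are independent and uniform, the expected number of payers is at most $1+\epsilon$.*

*Proof.* If $X$ is empty, only the root is active and there is one payer. Otherwise let $q$ be a point of $X$ nearest to $i$, and let $r=d(i,q)$. We first condition on $u$.

*Low levels do not pay.* The territory of a payer contains both $i$ and a point of $X$. By Lemma 2(ii), its level $b$ satisfies $r\le3Mh_b$. Let $b^*$ be the least level in $\{0,\dots,L\}$ with this property.

*Each level has about one candidate.* For $b<L$, let $\nu_b$ be the number of parts of $Q(Mh_b,\theta)$ meeting the ball of radius $3h_b$ around $i$. Put $\nu_L=1$. We claim that at most $\nu_b$ districts of level $b$ have $i$ in their territory.

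Indeed, for $b<L$ such a district has a point within $2h_b$ of $i$. If $b=0$, the district is itself a part meeting the ball. If $b>0$, the child containing that point has diameter at most $2Mh_{b-1}\le h_b$, so its first point lies in the ball. Distinct districts come from distinct parts, which proves the claim.

By Lemma 1, we always have $\nu_b\le\kappa$, and $\nu_b>1$ has probability at most $6\kappa/M$. Therefore

$$E[\nu_b\mid u]\le1+6\kappa^2/M\le1+\epsilon/3.$$

*High levels rarely pay.* If a level-$b$ district $A$ is a payer, then $q$ is not in the cell of $A$ containing $i$. So either $i$ and $q$ lie in different blocks of level $b-1$, or $q\notin N(A)$. In the second case $b<L$, and they lie in different blocks of level $b$. By Lemma 1, the probability that one of these two block partitions separates $i$ from $q$ is at most $2\kappa Mr/h_{b-1}$.

Given $u$, this separation depends only on $\theta'$, while $\nu_b$ depends only on $\theta$. The expected number of payers given $u$ is thus at most

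$$\Big(1+\frac\epsilon3\Big)\Big(1+\sum_{b=b^*+1}^{L}\min\Big\{1,\frac{2\kappa Mr}{h_{b-1}}\Big\}\Big).\tag{3}$$

*Averaging over $u$.* Let $e_0$ be the least integer with $r\le3M\cdot M^{e_0}$. Every $h_{b-1}$ appearing in (3) equals $M^{e_0+k}$ for some integer $k\ge0$, because $b-1\ge b^*$. The corresponding term is at most

$$\min\{1,6\kappa M^{2-k}\}\le\min\{1,M^{3-k}\}.$$

A given $k$ appears at most once, and only if $u\equiv e_0+k\pmod g$. Hence the average of the sum in (3) is at most

$$\frac1g\sum_{k\ge0}\min\{1,M^{3-k}\}\le\frac5g\le\frac\epsilon3.$$

Since $(1+\epsilon/3)^2\le1+\epsilon$, the lemma follows. ∎

**Lemma 7.** *For some hierarchy, the optimal cost of the decentralized problem is at most $(1+\epsilon)OPT$.*

*Proof.* Fix an optimal policy for MFL, and list the facilities it opens in each stage in a fixed order. The controller simulates this policy and responds to each opening as in Lemma 5. This uses only the history so far. The configuration always represents the simulated set of open facilities. By Lemma 4(ii), the charges never exceed the simulated service costs.

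Now choose the hierarchy at random, and fix a path of the forecast. The simulated openings along this path do not depend on the hierarchy. By Lemma 6, each is paid for at most $1+\epsilon$ times in expectation. All these payments occur in the state in which the facility was opened, and hence at the same price.

Averaging over paths bounds the expected decentralized cost by $(1+\epsilon)OPT$. Some hierarchy does at least as well as the average. ∎

### 3.5. Algorithm

The decentralized problem still has exponentially many configurations. We now show that its value function is a sum of small tables, one for each active district.

Let $A$ be an active district of level $b$ with record $Y$. By Lemma 3, $Y$ determines which children of $A$ are active. Assign to $A$ its own terms in (2), together with those of its inactive children and all their descendants. Every term is then assigned to exactly one active district. For a client in an inactive child, the terms below level $b$ add up to $\varphi_j^s(\tau_b)$. The total assigned to $A$ is therefore

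$$R_A(Y,s)=\sum_{j\in A}\varphi_j^s([\rho_b(j)]_b)-\sum_{j\text{ in an active child of }A}\varphi_j^s(\tau_b).$$

This is nonnegative and depends only on $A$, $Y$ and $s$.

Write $Y+i$ for $Y$ with the cell containing $i$ added. Define tables $W$, $G$, $U$ and $H$ by

$$\begin{aligned}
W_A(Y,s)&=R_A(Y,s)+\sum_{s'}P(s,s')\,U_A(Y,s'),\\
G_A(Y,s,i)&=f_i^s+U_A(Y+i,s)+\sum_{\substack{A'\text{ child of }A,\ i\in N(A')\\ A'\text{ inactive under }Y}}H_{A'}(i,s),\\
U_A(Y,s)&=\min\Big\{W_A(Y,s),\ \min_i G_A(Y,s,i)\Big\},\\
H_A(i,s)&=U_A(\emptyset+i,s)+\sum_{A'\text{ child of }A,\ i\in N(A')}H_{A'}(i,s).
\end{aligned}\tag{4}$$

In $G_A$ and $U_A$, the point $i$ ranges over the unmarked cells of $A$. In $H_A$, it ranges over $N(A)$. The quantity $W_A$ is the cost of waiting, and $G_A$ is the cost of ordering $i$. The quantity $H_A(i,s)$ adds up the values of all districts that become active when $i$ is passed to an inactive $A$.

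The definition is not circular. We process districts by increasing level. Within a district, we process records by decreasing size, and for each record we process states in reverse topological order.

**Lemma 8.** *The optimal expected remaining cost of the decentralized problem, in state $s$ and a reachable configuration $\mathbf Y=(Y_A)$, equals*

$$\Psi(\mathbf Y,s)=\sum_{A\text{ active}}U_A(Y_A,s).$$

*It is optimal to place an order attaining $U_A$ whenever some active $A$ has $U_A<W_A$, and to end the stage otherwise.*

*Proof.* At any moment the controller either places one order or ends the stage. Write $\mathbf Y^{A,i}$ for the configuration after the order $(A,i)$. The optimal cost $J$ satisfies

$$J(\mathbf Y,s)=\min\Big\{\sum_{A\text{ active}}R_A(Y_A,s)+\sum_{s'}P(s,s')J(\mathbf Y,s'),\ \ \min_{(A,i)}\big(f_i^s+J(\mathbf Y^{A,i},s)\big)\Big\}.\tag{5}$$

This equation determines $J$, by induction on the number of unmarked cells and on the state.

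Substitute $\Psi$ for $J$ on the right. The first alternative becomes $\sum_{A\text{ active}}W_A(Y_A,s)$. An order $(A,i)$ leaves all other active districts unchanged, so its alternative becomes

$$G_A(Y_A,s,i)+\sum_{B\ne A,\ B\text{ active in }\mathbf Y}U_B(Y_B,s).$$

By the definition of $U$, every alternative is at least $\Psi(\mathbf Y,s)$. If $U_A=W_A$ for all active $A$, the first alternative equals $\Psi(\mathbf Y,s)$. Otherwise some $U_A<W_A$ is attained by an order, and the alternative for that order equals $\Psi(\mathbf Y,s)$. Thus $\Psi$ solves (5), and the stated rule attains the minimum. ∎

The complete algorithm is as follows.

1. Enumerate all distinct hierarchies, and compute the tables (4) for each.
2. Keep a hierarchy minimizing $v=U_{\mathrm{root}}(\emptyset,s_0)$.
3. As the states are revealed, place orders by the rule of Lemma 8. Open a facility at a point the first time that point is ordered.

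For a policy $\pi$, let $\mathrm{cost}_\epsilon(\pi)$ be its expected total cost when every service distance is divided by $1+\epsilon$.

**Theorem 1.** *For MFL in a metric of doubling dimension at most $D$, and $0<\epsilon\le1$, the algorithm deterministically computes a policy $\pi$ and a number $v$ with*

$$\mathrm{cost}_\epsilon(\pi)\le v\le(1+\epsilon)\,OPT.$$

*Computing the policy, and executing any one stage of it, take time $2^{O(K)}$ times a fixed polynomial in the input size, where $K=(2^D/\epsilon)^{O(D/\epsilon)}$.*

*If the service costs have the form $\varphi_j^s(t)=\min\{w_j^st^p,\lambda_j^s\}$, with a fixed $p>0$ and penalties $\lambda_j^s\in[0,\infty]$, then the true expected cost of $\pi$ is at most $(1+\epsilon)^{p+1}OPT$. In particular, MFL with linear costs has a PTAS for every fixed $D$.*

*Proof.* By Lemma 8, the expected decentralized cost of Step 3 is $v$. The actual opening costs are at most the order costs. By Lemma 4(i), the relaxed service costs are at most the charges. Hence $\mathrm{cost}_\epsilon(\pi)\le v$, and Lemma 7 gives $v\le(1+\epsilon)OPT$. For the stated service costs, $\varphi(t)\le(1+\epsilon)^p\varphi(t/(1+\epsilon))$, which gives the bound on the true cost.

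It remains to bound the time. We have $L\le1+\log_2\Phi$, which is polynomial in the input size. The partition $Q(\Delta,\theta)$ changes only when $\theta\Delta$ reaches one of the at most $n^2$ distances. It therefore suffices to try $1+n^2(L+1)$ values for each of $\theta$ and $\theta'$, and $g$ values for $u$.

A hierarchy has at most $n(L+1)$ districts, each with at most $2^K$ records. Every entry of (4) takes polynomially many operations. The entries have polynomial length, because (4) only adds, compares and multiplies by transition probabilities, and these multiplications are nested to depth at most $|S|$. Finally, each order marks a new cell, so an execution contains at most $Kn(L+1)$ orders. ∎

The general statement also covers service standards. If a client pays a penalty unless a facility lies within a prescribed radius, then the policy costs at most $(1+\epsilon)OPT$ once the radii are enlarged by a factor $1+\epsilon$.

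### 3.6. Extensions

**Infinite horizons.** We may allow cycles in the forecast, provided the process ends with probability one from every state, that is, $P^k\to0$. This includes discounted problems, by multiplying the transition matrix by the discount factor.

**Theorem 2.** *Theorem 1 also holds for forecasts with $P^k\to0$, provided that all values $\varphi_j^s(\infty)$ are finite.*

*Proof.* Lemmas 1–7 do not use acyclicity. For fixed $A$ and $Y$, the recursion (4) is now an optimal stopping equation

$$U=\min\{R+PU,\ \Gamma\}$$

for a vector indexed by $S$. Here $R$ is finite, and $\Gamma(s)=\min_iG_A(Y,s,i)$ has already been computed.

This equation has at most one finite solution, since two solutions satisfy $|U-U'|\le P|U-U'|$. A solution is found by maximizing $\sum_sU(s)$ subject to $U\le R+PU$ and $U\le\Gamma$. This linear program is feasible and bounded. At its optimum each coordinate has a tight constraint, since otherwise that coordinate could be increased.

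The same uniqueness argument applies to (5), one configuration at a time. It replaces the induction on states in Lemma 8. Every policy terminates in finite expected time, so a rule attaining the minimum in (5) is optimal.

For the size of the numbers, let $q$ be a common denominator of $P$. Solving one stopping equation multiplies the common denominator of all entries by a principal minor of $q(I-P)$. Such a minor has polynomial length, and there are at most $2^Kn(L+1)$ equations per hierarchy. ∎

**Sampled data.** Return to an acyclic forecast. Suppose now that on entering $s$, the prices and service costs are drawn from a finitely supported distribution $\mathcal D_s$, to which we have only sampling access. Given the path of states, these draws are independent. The planner sees the draw before acting. For example, each client may be present independently, with a probability that depends on $s$.

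**Theorem 3.** *In this model, suppose the metric has doubling dimension at most $D$ and all service costs, including those at distance $\infty$, are at most $\Lambda$. For $\eta,\delta>0$, one can compute a policy that with probability at least $1-\delta$ satisfies*

$$\mathrm{cost}_\epsilon(\pi)\le(1+\epsilon)OPT+\eta.$$

*The time is $2^{O(K)}$ times a polynomial in the input size, the size of a sample, $\Lambda/\eta$ and $\log(1/\delta)$.*

*Proof.* By adding a dummy initial state, assume that the data at $s_0$ are deterministic. Regard the pairs $(s,\xi)$, where $\xi$ is the draw, as the states of a large forecast. Lemmas 7 and 8 apply to it. The entries of (4) at $(s,\xi)$ depend on the future only through the means $E_{\xi'}U_A(Y,(s',\xi'))$ at successors $s'$ of $s$.

Estimate these means in reverse topological order. At each state, draw fresh samples, evaluate (4) on each sample using the estimates already stored, and average the results. Let $\widehat U$ denote the values that (4) gives with the stored estimates.

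Since $R_A\le n\Lambda$ and waiting is always allowed, induction gives $0\le\widehat U\le n\Lambda|S|$. Put $\eta'=\eta/(2n(L+1)|S|)$. By Hoeffding's inequality and a union bound, the stated time suffices to estimate every mean of $\widehat U$, in every hierarchy, to within $\eta'$, with probability at least $1-\delta$.

On this event, $\widehat U$ solves (4) exactly for charges $R_A$ that have each been perturbed by at most $\eta'$. The proof of Lemma 8 applies to these perturbed charges. So the rule defined by $\widehat U$ is optimal for the perturbed problem. It can be executed by evaluating (4) on the observed draw.

The perturbation changes the cost of any policy by at most $\eta'n(L+1)|S|=\eta/2$. Choosing the hierarchy with the least estimated value therefore loses at most $\eta$ against the best decentralized policy over all hierarchies. Lemmas 4(i) and 7 complete the proof. ∎

## 4. Hardness

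One might hope to make the running time polynomial in $1/\epsilon$, or to extend Theorem 1 to every class of metrics on which the deterministic problem has a PTAS. One reduction rules out both, under standard assumptions.

**Stochastic satisfiability.** An instance of MAX-SSAT is a 3CNF formula whose variables are set in a given order, alternately by a player and by fair coins. The player sees all earlier values. Let $\mathrm{val}$ be the largest expected fraction of satisfied clauses that the player can achieve.

Condon, Feigenbaum, Lund and Shor [9, Theorem 3.3] proved that approximating $\mathrm{val}$ within some constant factor is PSPACE-hard; see also [23, Lemma 2.3]. Since $\mathrm{val}\ge1/2$, it is PSPACE-hard to estimate $\mathrm{val}$ within some additive constant $\eta_0>0$. If the player sets all the variables, the problem is MAX-3SAT, and such an estimate is NP-hard for small enough $\eta_0$ [19].

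**Construction.** Suppose there are $m\ge3$ variables. Give each clause a *triple* of three distinct variables that includes all its own. Let $q_x$ be the fraction of clauses whose triple contains $x$, so that $\sum_xq_x=3$.

We use a hub $o$, a site $F_\ell$ and a client $C_\ell$ for each literal $\ell$, and a client $B_x$ for each variable $x$. For some $a,a',\gamma>0$, the distances must satisfy

$$\begin{aligned}
d(C_\ell,F_\ell)=d(C_\ell,o)&=a, &\quad d(C_\ell,F_{\ell'})&\ge a+\gamma &&(\ell'\ne\ell),\\
d(B_x,F_x)=d(B_x,F_{\bar x})&=a', &\quad d(B_x,F_\ell)&\ge a'+\gamma &&(\ell\ne x,\bar x).
\end{aligned}\tag{6}$$

Service costs are linear. There is one stage for each variable, in order, and then a final stage. Unspecified demands are zero and unspecified prices are infinite.

1. If the player sets $x$, its stage has one state. The sites $F_x$ and $F_{\bar x}$ each cost $\gamma q_x$, and $B_x$ has demand $2q_x$.
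2. If a coin sets $x$, its stage has two equally likely states. In one, $F_x$ is free. In the other, $F_{\bar x}$ is free.
3. In the final stage, a clause and an assignment to its triple are chosen uniformly, independently of the past. If the assignment satisfies the clause, then $C_\ell$ has unit demand for each of the three literals $\ell$ that it makes true. The hub costs $\gamma$.

This forecast has polynomially many states. It does not remember earlier coins; the open facilities do.

**Lemma 9.** *Under (6), $OPT=c_0-\gamma\,\mathrm{val}/8$, where $c_0\le4\gamma+6a'+3a$ is computable in polynomial time.*

*Proof.* Consider a final state with demand. If the three corresponding sites are open, its optimal cost is $3a$. Otherwise it is $3a+\gamma$: opening the hub achieves this, and without the hub some client pays at least $a+\gamma$.

Call a policy *proper* if it opens exactly one site in each variable's stage and acts optimally in the final stage. We claim that some optimal policy is proper. Opening a free site never hurts. In the stage of a player's variable $x$, opening exactly one site costs $(\gamma+2a')q_x$ in total. By (6), opening both or neither costs at least $\gamma q_x$ more.

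Now simulate any policy, but open just $F_x$ whenever it would open both or neither. Each such change saves at least $\gamma q_x$. It can raise the final cost by at most $\gamma$, and only if the chosen triple contains $x$, which has probability $q_x$. This proves the claim.

Proper policies correspond to strategies of the player. Given the resulting truth assignment and the chosen clause, the final assignment agrees with it on the triple with probability $1/8$. The cost $3a$ occurs exactly when they agree and the clause is satisfied. Let $\beta$ be the probability that the final state has demand. The lemma follows with

$$c_0=(\gamma+2a')\sum_{x\text{ set by the player}}q_x+\beta(3a+\gamma).\qquad∎$$

**Theorem 4.** *There is an absolute constant $c>0$ for which the following hold with linear service costs.*

*(i) In the Euclidean plane, approximating the optimal cost of MFL within a factor $1+c/n^2$ is PSPACE-hard.*

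*(ii) On tree metrics, approximating it within a factor $1+c$ is PSPACE-hard.*

*(iii) On tree metrics, approximating the two-stage, finite-scenario problem within a factor $1+c$ is NP-hard.*

*Proof.* By Lemma 9, an estimate of $OPT$ within a factor $1+\zeta$ determines $\mathrm{val}$ to within $8\zeta c_0/\gamma$. It remains to realize (6).

(i) Identify the plane with $\mathbb C$, and let $z=(4m+\mathrm i)/(4m-\mathrm i)$. This is a rational point on the unit circle, with argument $\psi\in[\frac1{4m},\frac1{2m}]$. Number the literals $1,\dots,2m$, keeping the two literals of each variable consecutive. Put

$$o=0,\qquad C_k=z^{2k},\qquad F_k=2z^{2k},\qquad B_x=(F_x+F_{\bar x})/2.$$

All points other than $o$ have arguments in $(0,2]$. The equalities in (6) hold with $a=1$ and $a'=2\sin\psi$. For $k\ne l$,

$$d(C_k,F_l)^2=1+8\sin^2((k-l)\psi)\ge a^2+8\sin^2\psi.$$

The point $B_x$ has modulus $2\cos\psi$, and its argument differs by at least $3\psi$ from that of any site $F_\ell$ of another variable. Hence

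$$d(B_x,F_\ell)^2-(a')^2\ge8\cos\psi\,(\cos\psi-\cos3\psi)=32\sin^2\psi\cos^2\psi\ge8\sin^2\psi.$$

All distances are at most 4, so (6) holds with the rational number $\gamma=\sin^2\psi$. We have $n=5m+1$, $\gamma=\Theta(1/n^2)$ and $c_0\le19$. This proves (i).

(ii) Join $o$ to each $B_x$ by an edge of length 1. Join $B_x$ to $C_x$ and to $C_{\bar x}$ by edges of length 1. Join each $C_\ell$ to $F_\ell$ by an edge of length 2. This tree satisfies (6) with $a=2$, $a'=3$ and $\gamma=2$, and so $c_0\le32$.

(iii) Use the same tree, and let the player set all the variables. Offer all the sites $F_\ell$ in the first stage, at the prices above. With probability $1/2$, the second stage has demand $4q_x$ at every $B_x$ and no available site. With probability $1/2$, it is the final stage above, with demands and hub price doubled. Every term in the proof of Lemma 9 has the same expectation as before, so the formula for $OPT$ still holds. ∎

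## 5. Conclusion

In metrics of fixed doubling dimension, uncapacitated facility location keeps its approximation scheme under any explicit Markov forecast, with arbitrary prices and any number of stages. This does not follow merely from the tractability of the deterministic problem. Trees and planar graphs admit deterministic schemes, but no two-stage scheme unless P = NP.

Our proof uses two features of facility location: facilities never close, and the price of a facility does not depend on what else is open. The second fails for the stochastic shortest path problem of [24] and for Steiner trees. There a network can grow a long way through many small purchases, which a planner at a large scale cannot afford to repeat. We leave open whether these problems admit similar schemes over arbitrary horizons. We also leave open whether the dependence on $1/\epsilon$ in Theorem 1 can be made singly exponential.
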